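# Tail sensitivity and default priors in reference-ratio categorical regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under separation in binary regression, the flat prior gives an improper posterior, whereas Jeffreys' prior gives finite estimates for all the usual links. We show that in reference-ratio models with three or more categories the two priors can exchange roles. The deciding quantity is the growth index $\kappa$ of the derivative of the log odds in the right tail. The Jeffreys-penalized likelihood has a finite maximizer on every data set if and only if $\kappa\le0$. This includes the logit, log-log, Cauchit and Student $t$ links. It excludes probit and complementary log-log, for which the penalty can destroy an existing maximum. For probit with category-specific coefficients, at least two generic covariates and enough observations per category, we identify the failures exactly. The Jeffreys posterior has both a mode and a mean unless some separating direction gives two categories the same nonzero coefficient vector, in which case it has neither. For arbitrary designs, we also determine when the flat-prior probit posterior is proper and which moments it has. It can have a finite variance on separated data for which the Jeffreys posterior has no mean.

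## 1 Introduction

Separation prevents maximum likelihood estimation in logistic regression (Albert and Anderson, 1984) and in a large class of latent-variable models for categorical responses (Sablica et al., 2026a). The standard remedy is to multiply the likelihood by Jeffreys' prior (Firth, 1993; Heinze and Schemper, 2002; Bull et al., 2002). For binary responses, the resulting estimator is finite under the logit, probit, complementary log-log, log-log and Cauchit links (Kosmidis and Firth, 2021; see also Ogawa and Tomo, 2023). Under the usual light-tailed links, the Jeffreys posterior also has moments of all orders (Chen et al., 2008). The flat prior offers no such remedy. In binary and random-utility models with light-tailed errors, its posterior is proper exactly under overlap (Chen and Shao, 2001; Speckman et al., 2009).

The reference-ratio models of Peyhardi et al. (2015) lie outside this theory, apart from the logit case. Sablica et al. (2026b) showed that existence of their maximum likelihood estimator depends on the tails of the link. Overlap suffices when the odds vary rapidly, but need not suffice when they vary regularly. They also observed that probit and complementary log-log amplify small differences between two predictors that diverge together. We ask what this amplification does to the two default priors.

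The answer reverses the binary picture. When two predictors diverge together, the likelihood concentrates on a ridge whose width tends to zero. The ridge may have finite volume, which makes the flat-prior posterior proper. At the same time, the information across the ridge diverges, which can make the Jeffreys density unbounded. Theorem 1 determines the links for which the penalty always works. Theorem 2 determines the data on which it fails in ordinary nominal regression with probit-type links. Theorem 3 gives the exact moment index of the flat-prior posterior for the same links and every design.

Let $J\ge3$, let $F$ be a distribution function centered so that $F(0)=1/2$, and put $\tau=F/(1-F)$ and $\lambda=\log\tau$. We assume that $\lambda$ has a continuous positive derivative on $\mathbb R$ and is twice continuously differentiable for large arguments. The model is

$$
h_{ij}(\beta)=\frac{\tau(\gamma_{ij})}{\sum_{k=1}^J\tau(\gamma_{ik})},\qquad \gamma_{ij}=z_{ij}^{\mathsf T}\beta,\qquad z_{iJ}=0,
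$$

with likelihood $L=\prod_{i=1}^n h_{i,y_i}$. The name probit refers to $F=\Phi$ in this model, and not to the Gaussian random-utility model. We assume that the $z_{ij}$ span $\mathbb R^p$. The structure vectors $s_{ik}=z_{i,y_i}-z_{ik}$ then span $\mathbb R^p$ as well, so the separating cone

$$
\mathcal C=\{v: s_{ik}^{\mathsf T}v\ge0\text{ for all }i,k\}
$$

is pointed. Overlap means $\mathcal C=\{0\}$.

The information in observation $i$ is the covariance matrix of a vector equal to $\lambda'(\gamma_{ij})z_{ij}$ with probability $h_{ij}$. Hence

$$
I(\beta)=\sum_{i=1}^n\sum_{j<k}h_{ij}h_{ik}\,g_{ijk}g_{ijk}^{\mathsf T},\qquad
g_{ijk}=\lambda'(\gamma_{ij})z_{ij}-\lambda'(\gamma_{ik})z_{ik}. \tag{1}
$$

The terms with $k=J$ show that $I$ is positive definite. Write $D=(\det I)^{1/2}$ for the Jeffreys density and $L_a=LD^a$, $a>0$, for the penalized likelihood. The Jeffreys posterior is proportional to $L_1$.

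A *baseline-category design* has $\gamma_{ij}=x_i^{\mathsf T}\beta_j$, where $x_i\in\mathbb R^d$ has first coordinate one, $d\ge2$ and $\beta_J=0$. Thus $p=(J-1)d$ and $z_{ij}=e_j\otimes x_i$ for $j<J$.

Positive constants $c$ and $K$ may depend on the data, the link and $a$, and may change between occurrences. The lemmas and Proposition 2 are proved in the Supplementary Material.

## 2 Tail sensitivity

**Definition 1 (Sensitivity index).** A link has sensitivity index $\kappa\in(-\infty,\infty]$ if

$$
\lim_{s\to\infty}\frac{s\lambda''(s)}{\lambda'(s)}=\kappa,\qquad
\sup_{s\le0}\,(1+s^2)\,\tau(s)\lambda'(s)^2<\infty .
$$

The second condition is a mild restriction on the left tail and holds for all links in Table 1. With $f=F'$, the indices in the table follow from

$$
\lambda''/\lambda'=f'/f-f/F+f/(1-F). \tag{2}
$$

**Table 1.** Right-tail behaviour of common links. The last column follows from Theorem 1.

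| Link | Variation of the odds | Order of $\lambda'(s)$ | $\kappa$ | $L_a$ always has a maximizer |
|---|---|---|---|---|
| Cauchit, Student $t$ | regular | $1/s$ | $-1$ | yes |
| Logit, log-log | rapid | $1$ | $0$ | yes |
| Probit | rapid | $s$ | $1$ | no |
| Complementary log-log | rapid | $e^s$ | $\infty$ | no |

### 2.1 Finiteness of the penalized estimator

**Lemma 1 (Radial information).** *If the link has a finite sensitivity index, then $\beta^{\mathsf T}I(\beta)\beta$ is bounded on $\mathbb R^p$.*

**Theorem 1 (Link dichotomy).** *Let $J\ge3$ and let the link have sensitivity index $\kappa$.*

*(a) If $\kappa\le0$, then $D(\beta)=O(\|\beta\|^{-1+\varepsilon})$ as $\|\beta\|\to\infty$, for every design and every $\varepsilon>0$. Hence $L_a$ has a finite maximizer for all data and all $a>0$.*

*(b) If $\kappa>0$, then for every $p\ge3$ with $\kappa(p-2)>1$ there are data for which $L$ has a finite maximizer but $L_a$ is unbounded for every $a>0$.*

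*Proof.* (a) For every $\eta>0$ we have $\lambda'(s)\le K(1+s)^\eta$ on $s\ge0$, with $K$ depending on $\eta$. For negative predictors, $h_{ij}\lambda'(\gamma_{ij})^2\le\tau(\gamma_{ij})\lambda'(\gamma_{ij})^2$ is bounded. By (1), every eigenvalue of $I$ is therefore $O(\|\beta\|^{2\eta})$. By Lemma 1, the smallest is $O(\|\beta\|^{-2})$. Thus $D=O(\|\beta\|^{-1+\eta(p-1)})$. For small $\eta$ this shows that the positive continuous function $L_a$ tends to zero at infinity, so it attains its maximum.

(b) Write $\beta=(t,w_1,\dots,w_{p-1})$, with coordinate vectors $e_0,\dots,e_{p-1}$. For each $l=1,\dots,p-1$, take two observations with predictors $(t+w_l,t,0,\dots,0)$ and responses 1 and 2. Add $N$ observations with predictors $(w_1,0,\dots,0)$ and response 1. Then

$$
L=\left\{\frac{\tau(w_1)}{\tau(w_1)+J-1}\right\}^N\prod_{l=1}^{p-1}\frac{\tau(t+w_l)\,\tau(t)}{\{\tau(t+w_l)+\tau(t)+J-2\}^2}. \tag{3}
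$$

Since $\tau(1)>1$, we can fix $N\ge1$ so large that $L(0,1,0,\dots,0)>J^{-N}$.

Consider a divergent sequence on which $L$ stays away from zero. Then $t$ is bounded below and each $\lambda(t+w_l)-\lambda(t)$ is bounded. Divergence therefore forces $t\to\infty$ and $t+w_l\to\infty$. As $\lambda'(s)\to\infty$, it follows that $w_l\to0$, and so $\limsup L\le J^{-N}$. Hence $L$ attains its maximum.

Now choose a finite $\kappa'<\kappa$ with $\kappa'(p-2)>1$. For large $s$ we have $\lambda''(s)\ge\kappa'\lambda'(s)/s$ and $\lambda'(s)\ge cs^{\kappa'}$. Let $t\to\infty$ with $w_2=\dots=w_{p-1}=0$ and with $w_1=w>0$ determined by $\lambda(t+w)-\lambda(t)=1$. Then $w\to0$, and categories 1 and 2 have probabilities bounded away from zero in every row. In particular $L\ge c$. The vectors $g_{i12}$ are

$$
\{\lambda'(t+w)-\lambda'(t)\}e_0+\lambda'(t+w)e_1,\qquad \lambda'(t)e_l\quad(l\ge2),\qquad \lambda'(w)e_1 .
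$$

Moreover,

$$
\lambda'(t+w)-\lambda'(t)\ge\frac{\kappa'}{t+w}\int_t^{t+w}\lambda'(s)\,ds=\frac{\kappa'}{t+w}.
$$

Retaining only these terms in (1) gives $D\ge c\,t^{\kappa'(p-2)-1}\to\infty$. ∎

Four parameters thus suffice for the penalty to destroy a finite probit estimate.

### 2.2 Failure under overlap

The data in (3) are quasi-completely separated. For complementary log-log, the penalty also fails without separation, and one added observation is enough.

**Proposition 1 (One leverage point).** *Consider any data in a baseline-category design with the complementary log-log link, and fix $a>0$. Add one observation with covariate vector $(1,R,0,\dots,0)^{\mathsf T}$ and a nonreference response. For all sufficiently large $R$, the enlarged data have unbounded $L_a$. If the original data overlap, the maximum likelihood estimates for the enlarged data exist and lie in a compact set that does not depend on $R$.*

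*Proof.* Here $\tau(s)=2^{e^s}-1$. Thus $\tau(s)\asymp e^s$ and $\lambda'(s)\asymp1$ for $s\le0$, while $\lambda'(s)\ge e^s\log2$ everywhere. Let $M$ be the largest original value of the second covariate coordinate, and put $b=(-M,1,0,\dots,0)^{\mathsf T}$. For some $H\ge0$, the $n$ original rows satisfy $-H\le x_i^{\mathsf T}b\le0$.

Take $\beta_1=\dots=\beta_{J-1}=tb$ with $t\ge0$. In each original row, every probability is at least $ce^{-Ht}$ and $h_{iJ}\ge1/J$. These rows contribute at least $ce^{-Ht}$ times the identity matrix to (1). If $R>M$, every nonreference category has probability at least $1/J$ in the new row. Its pair $(1,2)$ contributes a rank-one matrix with eigenvalue at least $ce^{2(R-M)t}$. Consequently,

$$
L_a\ge c\exp\big[t\{a(R-M)-aH(p-1)/2-nH\}\big],
$$

which diverges when $R$ is large.

The enlarged likelihood equals $J^{-n-1}$ at the origin and never exceeds the original likelihood. Under overlap the latter tends to zero at infinity (Sablica et al., 2026b, proof of Proposition 3). Its level set above $J^{-n-1}$ is the required compact set. ∎

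The last step parallels the result of Croux et al. (2002) that added outliers cannot drive the logistic estimator to infinity.

## 3 Power links

**Definition 2 (Power link).** A link is a power link of order $\kappa\in(0,\infty)$ if $\lambda$ is odd and

$$
\lambda''(s)/\lambda'(s)=\kappa/s+o(s^{-2})\qquad(s\to\infty). \tag{4}
$$

Integration gives $\lambda'(s)\asymp(1+|s|)^\kappa$. The main examples have $f(s)\propto\exp\{-|s|^{\kappa+1}/(\kappa+1)\}$. For these, integration by parts gives $f/(1-F)=s^\kappa+\kappa/s+O(s^{-\kappa-2})$, and (4) follows from (2). Probit is the case $\kappa=1$.

Write $M_i=\max_k\gamma_{ik}\ge0$ and $\Delta_{ij}=M_i-\gamma_{ij}$.

**Lemma 2 (Probability bounds).** *For a power link of order $\kappa$,*

$$
J^{-1}\exp\{-K\Delta_{ij}(1+M_i+\Delta_{ij})^\kappa\}\le h_{ij}\le\exp\{-c\Delta_{ij}(1+M_i)^\kappa\}.
$$

The failures described below are not caused by an improper prior.

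**Proposition 2 (Propriety).** *For the links in Table 1 and the exponential-power links above, $\int D(\beta)\,d\beta<\infty$ for every design.*

### 3.1 Merging geometry

In the rest of this section the design is a baseline-category design. We call it *generic* if the nonconstant covariate entries are algebraically independent over the rationals. This holds almost surely when they have a joint density. It implies that any $d$ of the $x_i$ are linearly independent.

**Definition 3 (Merging direction).** A direction $v=(v_1,\dots,v_{J-1})\in\mathcal C$ is merging if $v_j=v_k\ne0$ for some $j\ne k$.

For $J=3$, a merging direction exists exactly when a hyperplane weakly separates the reference category from the other two. For general $J$, suppose that the covariates of each nonreference category span $\mathbb R^d$. One linear feasibility problem for each pair $j<k<J$ then decides the matter, with constraints

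$$
v\in\mathcal C,\qquad v_j=v_k,\qquad \sum_{i:\,y_i=j}x_i^{\mathsf T}v_j=1 .
$$

Distinct coefficient vectors cannot produce many ties. The following count is a consequence of a theorem of Whiteley (1989) on liftings of pictures to polyhedral scenes.

**Lemma 3 (Number of ties).** *In a generic design, let $v_1,\dots,v_r\in\mathbb R^d$ be distinct, with $r\ge2$. Let $T_i$ be the set of indices $j$ that maximize $x_i^{\mathsf T}v_j$. Then $\sum_i(|T_i|-1)<d(r-1)$.*

### 3.2 Existence of the Jeffreys mode and mean

**Theorem 2 (Merging dichotomy).** *Consider a power link of order $\kappa$ and a generic baseline-category design in which each nonreference category is observed at least $d$ times.*

*(a) If there is no merging direction, then $L_a(\beta)\le Ke^{-c\|\beta\|}$ for every $a>0$. Hence $L_a$ has a finite maximizer, and the Jeffreys posterior has moments of all orders.*

*(b) If there is a merging direction, then $\int\|\beta\|L_1(\beta)\,d\beta=\infty$. If also $\kappa d>2$, then $L_a$ is unbounded for every $a>0$.*

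*In particular, for probit with $d\ge3$, existence of the posterior mode, existence of the posterior mean and absence of a merging direction are equivalent.*

*Proof.* Given a direction $v$, put $v_J=0$ and call category $j$ *leading* in row $i$ if it maximizes $x_i^{\mathsf T}v_j$.

(a) If the bound fails, there is a sequence with

$$
t=\|\beta\|\to\infty,\qquad \beta/t\to v,\qquad \liminf t^{-1}\log L_a(\beta)\ge0 .
$$

All eigenvalues of $I$ are $O(t^{2\kappa})$. If $v\notin\mathcal C$, then some $\Delta_{i,y_i}$ is eventually at least $ct$. Lemma 2 gives $L\le e^{-ct}$, a contradiction. Thus $v\in\mathcal C$.

Let $G=\{j:v_j\ne0\}$, which is nonempty. As $v$ is not merging, the vectors $v_j$ with $j\in G\cup\{J\}$ are distinct. Let $T_i$ be the set of leading categories of row $i$ that lie in $G\cup\{J\}$. Consider vectors $\xi$ with $\xi_j=0$ for $j\notin G$, and require that $\lambda'(\gamma_{ij})x_i^{\mathsf T}\xi_j$ be constant over $j\in T_i$ for each $i$. By Lemma 3, this imposes fewer than $d|G|$ linear equations on $d|G|$ unknowns. There is therefore a unit solution $\xi$, depending on $\beta$.

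Every category outside $G$ has $v_j=\xi_j=0$, as does the reference. Hence $g_{ijk}^{\mathsf T}\xi=0$ whenever $j$ and $k$ are both leading in row $i$. For every other pair, Lemma 2 gives $h_{ij}h_{ik}\le e^{-ct}$. By (1), $\xi^{\mathsf T}I\xi$ is exponentially small in $t$, and so is $D$. This is again a contradiction.

(b) We construct a ridge on which $L$ stays away from zero, and then bound $D$ on it.

*Step 1: a basis of ties.* Suppose that categories 1 and 2 merge. The pointed cone $\{v\in\mathcal C:v_1=v_2\}$ is generated by its extreme rays. Choose a unit vector $v$ on an extreme ray with $v_1\neq0$. The normals of the constraints active at $v$, including those of $v_1=v_2$, span $v^\perp$.

At least $2d$ observations have response 1 or 2. In these rows both categories are leading and $x_i^{\mathsf T}v_2\ge0$, with equality at most $d-1$ times. Choose $d+1$ of their covariate vectors $\bar x_0,\dots,\bar x_d$ with $A_l=\bar x_l^{\mathsf T}v_2>0$. They satisfy a unique relation $\sum_{l=0}^d\alpha_l\bar x_l=0$ with $\alpha_0=1$, and every $\alpha_l$ is nonzero.

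Call $(i,j,k)$ a *positive tie* if $j\ne k$ are both leading in row $i$ and $x_i^{\mathsf T}v_j>0$. Call it a *zero tie* if $j\ne k$ are both leading and $k=J$. In either case its vector is $z_{ij}-z_{ik}\in v^\perp$. The vectors

$$
\sigma_l=(e_1-e_2)\otimes\bar x_l\qquad(l=0,\dots,d)
$$

belong to positive ties and span the normals of $v_1=v_2$. Each active structure vector is also a linear combination of tie vectors. Hence the tie vectors span $v^\perp$.

Let $W$ be the span of the positive tie vectors, and put $q=\dim W\ge d$. Extend $\sigma_1,\dots,\sigma_d$ by positive tie vectors to a basis $\sigma_1,\dots,\sigma_q$ of $W$. Then extend it by zero tie vectors to a basis $\sigma_1,\dots,\sigma_{p-1}$ of $v^\perp$.

*Step 2: the ridge.* Put $U=v^\perp\cap W^\perp$ and use the coordinates

$$
\beta=tv+u+t^{-\kappa}w,\qquad u\in U,\quad w\in W,\qquad d\beta=t^{-\kappa q}\,dt\,du\,dw. \tag{5}
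$$

All estimates below hold as $t\to\infty$, uniformly for $(u,w)$ in a compact set. If the leading slope of row $i$ is positive, then $M_i=O(t)$ and each leading category has $\Delta_{ij}=O(t^{-\kappa})$. If the leading slope is zero, both quantities are bounded. By Lemma 2, all leading categories have probability at least $c$. The observed categories are leading, so

$$
L\ge c,\qquad D\ge c\,|\det(g_0,\dots,g_{p-1})|, \tag{6}
$$

where $g_l$ is the vector $g_{ijk}$ of the tie belonging to $\sigma_l$.

*Step 3: the determinant.* For that tie, write

$$
g_l=\lambda'(\gamma_{ij})\,\tilde g_l,\qquad \tilde g_l=\sigma_l+\rho_lz_{ik},\qquad \rho_l=1-\lambda'(\gamma_{ik})/\lambda'(\gamma_{ij}).
$$

For zero ties, $\tilde g_l=\sigma_l$ and $\lambda'(\gamma_{ij})\asymp1$. For the $q+1$ positive ties, $\lambda'(\gamma_{ij})\asymp t^\kappa$ and $\gamma_{ij}-\gamma_{ik}=t^{-\kappa}\sigma_l^{\mathsf T}w$. For these, the mean value theorem applied to $\log\lambda'$ gives $\rho_l=O(t^{-\kappa-1})$. When $l\le d$, the intermediate point is $A_lt+\bar x_l^{\mathsf T}u_2+o(1)$, and (4) gives the sharper expansion

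$$
\rho_l=\frac{\kappa\,\sigma_l^{\mathsf T}w}{A_lt^{\kappa+1}}\left(1-\frac{\bar x_l^{\mathsf T}u_2}{A_lt}\right)+o(t^{-\kappa-2}). \tag{7}
$$

The determinant of the $\tilde g_l$ is unchanged if we replace $\tilde g_0$ by

$$
\zeta=\sum_{l=0}^d\alpha_l\tilde g_l=\sum_{l=0}^d\alpha_l\rho_l\,e_2\otimes\bar x_l=O(t^{-\kappa-1}).
$$

Since $\sigma_1,\dots,\sigma_{p-1}$ is a basis of $v^\perp$, multilinearity gives

$$
\det(\tilde g_0,\dots,\tilde g_{p-1})=\det(v,\sigma_1,\dots,\sigma_{p-1})\,\zeta^{\mathsf T}v+O(t^{-2\kappa-2}),
$$

and the determinant on the right is nonzero. Insert (7) into $\zeta^{\mathsf T}v=\sum_{l\le d}\alpha_l\rho_lA_l$. The terms of order $t^{-\kappa-1}$ cancel because $\sum_{l\le d}\alpha_l\sigma_l=0$. What remains is

$$
\zeta^{\mathsf T}v=-\kappa t^{-\kappa-2}\{B(u,w)+o(1)\},\qquad
B(u,w)=\sum_{l=0}^d\alpha_l\frac{\bar x_l^{\mathsf T}u_2}{A_l}\,\bar x_l^{\mathsf T}(w_1-w_2).
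$$

*Step 4: the form $B$ is not zero.* Take $b\in\mathbb R^d$ not parallel to $v_2$. Positive ties do not involve the reference, so $(b,\dots,b)\in W^\perp$. Subtracting a multiple of $v$ gives $u\in U$ with $u_2$ not parallel to $v_2$. The ratios $\bar x_l^{\mathsf T}u_2/A_l$ are then not all equal. By uniqueness of the relation among the $\bar x_l$, the vector $\sum_l\alpha_l(\bar x_l^{\mathsf T}u_2/A_l)\bar x_l$ is nonzero. Finally, $w_1-w_2$ ranges over all of $\mathbb R^d$ as $w$ ranges over $W$.

Thus $|B|\ge c$ on some closed ball of $U\times W$. On that ball, (6) gives, for all large $t$,

$$
L\ge c,\qquad D\ge c\,t^{\kappa(q+1)}\,t^{-\kappa-2}=c\,t^{\kappa q-2}.
$$

Since $q\ge d$, this makes $L_a$ unbounded when $\kappa d>2$. For every $\kappa>0$, (5) gives

$$
\int\|\beta\|L_1\,d\beta\ge c\int^\infty t\cdot t^{\kappa q-2}\cdot t^{-\kappa q}\,dt=\infty .\qquad∎
$$

## 4 Flat priors

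We return to arbitrary designs. For $P\subseteq\{1,\dots,n\}$, define

$$
\mathcal C_P=\{v:s_{ik}^{\mathsf T}v\ge0\text{ for all }i\in P\text{ and all }k\},\qquad
\mathcal F_P=\{v\in\mathcal C:z_{i,y_i}^{\mathsf T}v=0\text{ for all }i\notin P\}.
$$

Thus $\mathcal C_P$ is the separating cone of the subsample $P$. The face $\mathcal F_P$ of $\mathcal C$ consists of the directions along which only rows in $P$ can have a positive slope. The dimension of a cone is that of its span.

**Definition 4 (Ridge index).** The ridge index of the data is

$$
\omega=\min\{\kappa\operatorname{codim}\mathcal C_P-\dim\mathcal F_P:\ \mathcal F_P\ne\{0\}\},
$$

with $\omega=\infty$ under overlap.

At distance $t$ from the origin, the ridge along $\mathcal F_P$ has length of order $t$ in $\dim\mathcal F_P$ directions and width of order $t^{-\kappa}$ in $\operatorname{codim}\mathcal C_P$ directions. The next theorem shows that these ridges alone determine integrability.

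**Theorem 3 (Propriety and moments).** *For a power link of order $\kappa$, any data and any $r\ge0$,*

$$
\int(1+\|\beta\|)^rL(\beta)\,d\beta<\infty\quad\Longleftrightarrow\quad r<\omega .
$$

*In particular, the flat-prior posterior is proper if and only if $\omega>0$.*

Setting $\kappa=0$ in the condition $\omega>0$ gives the classical overlap criterion. The proof is a power count in the tradition of Weinberg (1960). The closest statistical result is that of Karakuş and Eyüpoğlu (2026), who use power counting to find posterior tail indices in separated binary regression with heavy-tailed proper priors. There the polynomial decay is supplied by the prior, whereas here it is supplied by the likelihood.

*Proof.* Write $\Delta_i=\Delta_{i,y_i}$.

*Necessity.* Suppose $r\ge\omega$, and let $P$ attain the minimum in Definition 4. Let $U$ be the orthogonal complement of $\mathcal F_P$ in the span of $\mathcal C_P$. Choose $u_0$ in the relative interior of $\mathcal C_P$, and $\delta>0$ such that $u_0+u\in\mathcal C_P$ for all $u\in U$ with $\|u\|\le\delta$. Consider the points $\beta=\theta+u_0+u+w$ with such $u$ and with

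$$
\theta\in\mathcal F_P,\quad t\le\|\theta\|<2t,\qquad w\in\mathcal C_P^\perp,\quad\|w\|\le t^{-\kappa}.
$$

They form a set of volume $ct^{-\omega}$. For $i\in P$ we have $\Delta_i=O(t^{-\kappa})$ and $M_i=O(t)$. For $i\notin P$ we have $\max_kz_{ik}^{\mathsf T}\theta=z_{i,y_i}^{\mathsf T}\theta=0$, so $\Delta_i$ and $M_i$ are bounded. Lemma 2 gives $L\ge c$ on the set. The sets for $t=2,4,8,\dots$ are disjoint, and for large $t$ each contributes at least $ct^{r-\omega}$. The integral diverges.

*Sufficiency.* Suppose $0\le r<\omega$, and put

$$
\Omega_N=\{\beta:\Delta_i(1+M_i)^\kappa\le N\text{ for all }i\}\qquad(N=1,2,\dots).
$$

By Lemma 2, $L\le e^{-cN}$ outside $\Omega_N$. Positive homogeneity of $\Delta_i$ and $M_i$ gives $\Omega_N\subseteq N\Omega_1$. The integral is therefore at most

$$
\sum_{N\ge1}e^{-c(N-1)}N^{p+r}\int_{\Omega_1}(1+\|\beta\|)^r\,d\beta ,
$$

and it remains to bound the integral over $\Omega_1$.

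For a vector $\mu$ of $n$ nonnegative integers, let $\Omega(\mu)$ be the part of $\Omega_1$ on which $2^{\mu_i}\le1+M_i<2^{\mu_i+1}$ for all $i$. On this set,

$$
s_{ik}^{\mathsf T}\beta\ge-2^{-\kappa\mu_i},\qquad -z_{i,y_i}^{\mathsf T}\beta\ge-2^{\mu_i+1}. \tag{8}
$$

Put $Q=\max_i\mu_i$. For $m=1,\dots,Q+1$, put $P_m=\{i:\mu_i\ge m\}$, $W_m=\mathcal C_{P_m}^\perp$ and $V_m=\mathcal F_{P_m}^\perp$. We have $\mathcal F_\emptyset=\{0\}$, since otherwise $\omega<0$. Hence

$$
W_Q\subseteq\dots\subseteq W_1\subseteq V_1\subseteq\dots\subseteq V_{Q+1}=\mathbb R^p. \tag{9}
$$

If $\phi$ is orthogonal to a polyhedral cone $\{v:b_l^{\mathsf T}v\ge0\text{ for all }l\}$, Farkas' lemma expresses both $\phi$ and $-\phi$ as nonnegative combinations of the $b_l$. The inequalities $b_l^{\mathsf T}\beta\ge-\varepsilon$ therefore imply $|\phi^{\mathsf T}\beta|\le K\varepsilon$. The cone $\mathcal F_P$ is defined by the inequalities of $\mathcal C$ together with $-z_{i,y_i}^{\mathsf T}v\ge0$ for $i\notin P$. Writing $\Pi$ for orthogonal projection, we obtain from (8) that

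$$
\|\Pi_{W_m}\beta\|\le K2^{-\kappa m},\qquad\|\Pi_{V_m}\beta\|\le K2^m\qquad\text{on }\Omega(\mu). \tag{10}
$$

The constant does not depend on $\mu$ or $m$, because there are finitely many sets $P$. In particular, $\|\beta\|\le K2^Q$.

Choose an orthonormal basis adapted to (9). Suppose that a basis vector $\phi$ lies in exactly $j$ of $W_1,\dots,W_Q$ and outside exactly $k$ of $V_1,\dots,V_Q$. At least one of $j$ and $k$ is zero, and (10) gives $|\phi^{\mathsf T}\beta|\le K2^{k-\kappa j}$. Multiplying over the basis yields

$$
\operatorname{vol}\Omega(\mu)\le K\prod_{m=1}^Q2^{\dim\mathcal F_{P_m}-\kappa\operatorname{codim}\mathcal C_{P_m}}. \tag{11}
$$

Under overlap, $V_1=\mathbb R^p$, so $\Omega_1$ is bounded and the proof is complete. Otherwise $\omega$ is finite. A factor in (11) is at most $2^{-\omega}$ if $\mathcal F_{P_m}\ne\{0\}$, and at most one if $\mathcal F_{P_m}=\{0\}$. In the second case, if $\Omega(\mu)$ is nonempty, (10) gives $2^Q\le1+\max_iM_i\le K2^m$. This can hold for only a bounded number of $m\le Q$. Hence $\operatorname{vol}\Omega(\mu)\le K2^{-\omega Q}$. At most $(Q+1)^n$ vectors $\mu$ have maximum $Q$, so

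$$
\int_{\Omega_1}(1+\|\beta\|)^r\,d\beta\le K\sum_{Q\ge0}(Q+1)^n2^{(r-\omega)Q}<\infty .\qquad∎
$$

Theorems 2 and 3 both apply when the reference is the only separated category.

**Corollary 1 (Separated reference category).** *Consider a power link of order $\kappa$ and a generic baseline-category design. Suppose that a hyperplane strictly separates the reference observations from all the others. Suppose also that the other categories overlap after any $d-1$ or fewer of their observations are deleted. That is, the remaining inequalities*

$$
x_i^{\mathsf T}v_{y_i}\ge x_i^{\mathsf T}v_k\qquad(y_i<J,\ k<J)
$$

*force $v_1=\dots=v_{J-1}$. Then*

$$
\omega=\{\kappa(J-2)-1\}d .
$$

*For probit with $J\ge4$ and $d\ge3$, the flat-prior posterior is therefore proper with finite variance, whereas the Jeffreys posterior has neither a mode nor a mean.*

*Proof.* The cone $\mathcal C$ lies in the $d$-dimensional space of vectors $(b,\dots,b)$, and spans it by strict separation. If $\mathcal F_P$ contains such a vector with $b\ne0$, then $x_i^{\mathsf T}b=0$ for every nonreference observation outside $P$. There are at most $d-1$ of these. Thus $\mathcal C_P$ lies in the same space and contains $\mathcal C$, so its codimension is $(J-2)d$. Also $\dim\mathcal F_P\le d$, with equality when $P$ is the whole sample. This gives $\omega$, which equals $(J-3)d\ge3$ in the stated probit case.

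Each nonreference category is observed at least $d$ times. Otherwise, deleting its observations and lowering its intercept would contradict the overlap assumption. Every nonzero element of $\mathcal C$ is merging, so Theorem 2(b) applies. ∎

Under the logit link, the same data give an improper flat-prior posterior and, by Theorem 1, a finite Jeffreys mode.

## 5 Illustration

The iris data of Fisher (1936) have $J=3$ and $d=5$, with 50 observations per species. Setosa is strictly separated from the other two species, while versicolor and virginica overlap. Both properties survive a small continuous perturbation of the rounded measurements, after which the design is almost surely generic.

For the perturbed data, the outcome under probit depends on the choice of reference. If setosa is the reference, a merging direction exists, so the penalized likelihood is unbounded and the Jeffreys posterior has no mean. If another species is the reference, a merging direction would weakly separate versicolor from virginica. None exists, so the mode and all moments are finite. The logit and Cauchit penalized estimates are finite for all three choices.

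Theorem 3 also shows that, for probit, neither flat-prior propriety nor existence of the maximum likelihood estimator implies the other. In the two-observation example of Sablica et al. (2026b, Section S2.1), the estimator is finite. There $\mathcal C$ is a ray in the plane and both rows have positive slope, so $\omega=0$ and the posterior is improper. Conversely, take (3) with $N=0$. The supremum $4^{-(p-1)}$ is not attained, yet $\omega=p-2$, so the posterior is proper for $p\ge3$.

## 6 Discussion

Penalization and maximum likelihood divide the links differently. Regular variation, under which overlap need not ensure a finite maximum likelihood estimator, causes no difficulty for the penalty with Cauchit or Student $t$ links. The penalty fails within the rapidly varying class, as soon as the sensitivity index is positive. The failure needs two nonreference predictors that can diverge together, which explains why it does not arise in binary regression.

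In practice, the binary finiteness guarantee should not be carried over to probit or complementary log-log reference-ratio fits. For probit, merging directions can be detected by linear programming before fitting. When one exists, a change of reference may remove it, although this also changes the model. By Proposition 2, posterior quantiles and predictive probabilities remain well defined.

Some cases remain open. Theorem 2 does not settle existence of the mode when a merging direction exists and $\kappa d\le2$, which for probit means a single covariate. For complementary log-log we have shown that failure occurs, but have not characterized the data on which it does. Finally, for nonlogistic links the Jeffreys-penalized estimator differs from the bias-reduced estimator of Firth (1993), and our results make no claim about the latter.

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

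Bull, S. B., Mak, C. and Greenwood, C. M. T. (2002). A modified score function estimator for multinomial logistic regression in small samples. *Comput. Statist. Data Anal.* 39, 57–74.

Chen, M.-H., Ibrahim, J. G. and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. *J. Amer. Statist. Assoc.* 103, 1659–1664.

Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. *Proc. Amer. Math. Soc.* 129, 293–302.

Croux, C., Flandre, C. and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statist. Probab. Lett.* 60, 377–386.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Ann. Eugenics* 7, 179–188.

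Heinze, G. and Schemper, M. (2002). A solution to the problem of separation in logistic regression. *Statist. Med.* 21, 2409–2419.

Karakuş, O. and Eyüpoğlu, C. (2026). Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.

Kosmidis, I. and Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. *Biometrika* 108, 71–82.

Ogawa, M. and Tomo, Y. (2023). Existence of Firth's modified estimates in binomial regression models. arXiv:2304.07484.

Peyhardi, J., Trottier, C. and Guédon, Y. (2015). A new specification of generalized linear models for categorical responses. *Biometrika* 102, 889–906.

Sablica, L., Hornik, K. and Rusch, T. (2026a). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Sablica, L., Hornik, K. and Rusch, T. (2026b). Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425.

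Speckman, P. L., Lee, J. and Sun, D. (2009). Existence of the MLE and propriety of posteriors for a general multinomial choice model. *Statist. Sinica* 19, 731–748.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 189–211.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.* 118, 838–849.

Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4, 75–95.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

Put $\psi(s)=s\lambda'(s)$, so that $g_{ijk}^{\mathsf T}\beta=\psi(\gamma_{ij})-\psi(\gamma_{ik})$. Since $\psi'/\lambda'\to1+\kappa$, there is $s_1>0$ with $|\psi'|\le K\lambda'$ on $[s_1,\infty)$. Write $\psi=\psi_1+\psi_2$, where $\psi_1(s)=\psi\{\max(s,s_1)\}$. Then

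$$
|\psi_1(s)-\psi_1(s')|\le K|\lambda(s)-\lambda(s')|\qquad(s,s'\in\mathbb R).
$$

The function $\psi_2$ vanishes on $[s_1,\infty)$, and $\tau\psi_2^2$ is bounded by the left-tail condition in Definition 1.

Let $\delta=|\lambda(\gamma_{ij})-\lambda(\gamma_{ik})|$. We have $h_{ij}h_{ik}\le e^{-\delta}$, and the fixed reference gives $h_{ij}\le\tau(\gamma_{ij})$. Therefore

$$
h_{ij}h_{ik}(g_{ijk}^{\mathsf T}\beta)^2\le3K^2\delta^2e^{-\delta}+6\sup_s\tau(s)\psi_2(s)^2 .
$$

The right side is bounded, and summation in (1) gives the claim. ∎

### S1.2 Proof of Lemma 2

The denominator of $h_{ij}$ lies between $\tau(M_i)$ and $J\tau(M_i)$. It therefore suffices to show that, for $M,\Delta\ge0$,

$$
c\Delta(1+M)^\kappa\le\int_{M-\Delta}^M\lambda'(s)\,ds\le K\Delta(1+M+\Delta)^\kappa .
$$

Recall that $\lambda'(s)\asymp(1+|s|)^\kappa$. The upper bound holds because $|s|\le M+\Delta$ throughout the interval. The lower bound holds because $|s|\ge M/2$ on at least one third of it. ∎

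### S1.3 Proof of Proposition 2

We view $\int D$ as a volume and bound it by coordinate projections, as Dowty (2014) did for logistic regression. Let $\varphi:\mathbb R^p\to[0,1]^{nJ}$ have coordinates $h_{ij}^{1/2}$, and let $\partial\varphi$ be its Jacobian matrix. Then $I=4(\partial\varphi)^{\mathsf T}\partial\varphi$. By the Cauchy–Binet formula,

$$
D\le2^p\sum_S|\det\partial\varphi_S|,
$$

where $\varphi_S:\mathbb R^p\to[0,1]^p$ runs over all choices of $p$ coordinates.

We use two facts from o-minimal geometry. First, there is an o-minimal expansion of the real field that contains the exponential function and is closed under taking antiderivatives of continuous definable functions of one variable (Speissegger, 1999). Each of the stated links is definable in it, and hence so is each $\varphi_S$. Second, the fibres of a definable map have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

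A point at which $\det\partial\varphi_S\ne0$ is isolated in its fibre. Each fibre thus contains at most $K$ such points. The area formula gives $\int|\det\partial\varphi_S|\,d\beta\le K$. ∎

### S1.4 Proof of Lemma 3

For a finite set $E$ of pairs $(i,j)$, let $n(E)$ and $r(E)$ be the numbers of distinct first and second entries. Consider the linear equations

$$
x_i^{\mathsf T}b_j=m_i\qquad\{(i,j)\in E\}
$$

in unknowns $b_j\in\mathbb R^d$ and $m_i\in\mathbb R$. Whiteley (1989) proved that, for generic $x_i$ with first coordinate one, these equations are linearly independent if and only if

$$
|E'|\le n(E')+d\,r(E')-d\qquad\text{for every nonempty }E'\subseteq E. \tag{S1}
$$

Call a solution trivial if all its $b_j$ coincide. The trivial solutions form a space of dimension $d$.

Take $E=\{(i,j):j\in T_i\}$. Then $b_j=v_j$ and $m_i=\max_jx_i^{\mathsf T}v_j$ give a solution with distinct $b_j$. Suppose that (S1) fails, and let $E'$ be a minimal set violating it. Then $r(E')\ge2$, because $r(E')=1$ implies $|E'|=n(E')$. Deleting one pair from $E'$ leaves at least $n(E')+d\,r(E')-d$ independent equations in the $n(E')+d\,r(E')$ unknowns of $E'$. These equations have only trivial solutions, which contradicts the distinctness of the $v_j$.

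Thus all $|E|$ equations are independent. In the full set of $n+dr$ unknowns they have a nontrivial solution, so $n+dr-|E|\ge d+1$. Since $|E|=\sum_i|T_i|$, this is the stated inequality. ∎
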